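\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\stopproof}{\hfill$\Box$\medskip}

\title{A short proof of consistency for fixed design regression\\ with pairwise NQD errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the consistency theorems of Shi, Chen and Zhou for linear smoothers with pairwise NQD errors. It covers mean convergence, uniform mean convergence and convergence in probability, with weights of either sign and errors of possibly infinite variance. The idea is to square a sum of nonnegative terms, delete the diagonal, and take the square root again. The resulting variable is close to the sum, and one line shows that it is concentrated. No truncated sequence is constructed, and no moment inequality for dependent variables is quoted.

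\medskip\noindent
\textbf{Keywords:} pairwise NQD errors; fixed design regression; mean consistency.
\end{abstract}

\section{Introduction}

A regression function is often estimated by averaging nearby observations, and the estimate is consistent only if the averaging removes the noise. Consider the fixed design model and the linear smoother
\begin{equation}\label{model}
Y_{nk}=g(x_{nk})+\varepsilon_{nk}\quad(1\le k\le n),\qquad
g_n(x)=\sum_{k=1}^n\omega_{nk}(x)Y_{nk},
\end{equation}
in which $g$ is unknown, while the points $x_{nk}$ and the real weights $\omega_{nk}(x)$ are not random.

Georgiev \cite{Geo} studied the consistency of $g_n$ for independent errors. Liang and Jing \cite{LJ} treated negatively associated errors, and Yang et al.\ \cite{Yang} negatively orthant dependent ones. Shi, Chen and Zhou \cite{SCZ} passed to the following wider class.

\medskip\noindent
\textbf{Definition 1.1.} (Lehmann \cite{Leh}) A family of random variables is \emph{pairwise NQD} (negatively quadrant dependent) if any two members $X,Y$ with different indices satisfy
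\begin{equation}\label{lower}
P(X\le s,\,Y\le t)\le P(X\le s)P(Y\le t),\qquad s,t\in\mathbb R.
\end{equation}
By inclusion and exclusion, this is the same as
\begin{equation}\label{upper}
P(X>s,\,Y>t)\le P(X>s)P(Y>t),\qquad s,t\in\mathbb R.
\end{equation}

The existing proofs of the four theorems in \cite{SCZ} use three different arguments. Theorems 3.1 and 3.2 there assume bounded variances and follow from a variance inequality. Theorem 3.3 assumes only a first moment. For it one truncates the errors monotonically, checks that they remain NQD, recenters them, applies the variance inequality and estimates the remainder; see Ord\'o\~nez Cabrera and Volodin \cite{OV} for this method.

Theorem $3.1'$, stated in \cite{SCZ} with only a hint of proof, asserts convergence in $L^r$ from bounded $r$-th moments, $1<r\le2$. Here the tails above a fixed level need not be small in $L^r$, so a third argument is needed. One can appeal to Sung's mean convergence theorem \cite{Sung}, or to the von Bahr--Esseen inequality of Chen, Bai and Sung \cite{CBS}. That inequality is proved by truncating at a variable level and integrating the resulting tail bounds, a scheme still followed in its recent extension \cite{Quang}.

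In this note the four theorems are obtained together from Lemma 2.1 below. The closest earlier work concerns laws of large numbers for nonnegative variables. The reduction to positive and negative parts is taken from Etemadi \cite{Ete}. Landers and Rogge \cite{LR} showed that nonpositive correlation suffices for the weak law when the summands are nonnegative and Ces\`aro uniformly integrable. The principle of comparing a nonnegative sum with a smaller variable of nearly the same mean belongs to that line of work. What we add, and have not seen elsewhere, is the choice of the smaller variable:
\[
\sum_k Z_k\quad\text{is replaced by}\quad\Big(\sum_{i\ne j}Z_iZ_j\Big)^{1/2}.
\]
The error is at most $(\sum_kZ_k^2)^{1/2}$, which can be bounded in $L^r$ from the marginal laws alone. Our treatment of the bias is the usual one \cite{Geo,SCZ}.

Section 2 contains two lemmas and the standing assumptions. The results are stated in Section 3 and proved in Section 4.

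\section{Some lemmas and basic assumptions}

\subsection{Some lemmas}

Throughout, $1\le r\le2$, $\|X\|_r=(E|X|^r)^{1/r}$ and $u^\pm=\max(\pm u,0)$.

\medskip\noindent
\textbf{Lemma 2.1.} \emph{Let $Z_1,\dots,Z_n\in L^r$ be nonnegative, with $E(Z_iZ_j)\le EZ_i\,EZ_j$ for $i\ne j$. Put $T=\sum_kZ_k$, $m=ET$ and $D=(\sum_kZ_k^2)^{1/2}$. Then}
\[
\|T-m\|_r\le\|D\|_r+(2m\,ED)^{1/2}.
\]

\noindent\emph{Proof of Lemma 2.1.} Let $U=(\sum_{i\ne j}Z_iZ_j)^{1/2}$, the sum being over ordered pairs. Since $T^2=U^2+D^2$, we have $0\le T-U\le D$. The hypothesis gives $EU^2\le m^2$, and so
\[
E(U-m)^2\le2m^2-2m\,EU=2m\,E(T-U)\le2m\,ED.
\]
The claim follows from $\|T-m\|_r\le\|T-U\|_r+\|U-m\|_2$. \stopproof

\noindent
\textbf{Lemma 2.2.} \emph{Let $\xi_1,\dots,\xi_n\in L^r$ be pairwise NQD with mean zero, and let $w_1,\dots,w_n$ be real. Put $\mu=\sum_k|w_k|E|\xi_k|$ and $\Delta=\|(\sum_kw_k^2\xi_k^2)^{1/2}\|_r$. Then}
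\[
\Big\|\sum_kw_k\xi_k\Big\|_r\le4\Delta+4(2\mu\Delta)^{1/2}.
\]

\noindent\emph{Proof of Lemma 2.2.} Integrate \eqref{upper} over $s,t>0$, and \eqref{lower} over $s,t<0$. By Tonelli's theorem, for $i\ne j$,
\begin{equation}\label{parts}
E(\xi_i^+\xi_j^+)\le E\xi_i^+\,E\xi_j^+,\qquad
E(\xi_i^-\xi_j^-)\le E\xi_i^-\,E\xi_j^-.
\end{equation}
Hence Lemma 2.1 applies to each of the four sums on the right of
\[
\sum_kw_k\xi_k=\sum_kw_k^+\xi_k^++\sum_kw_k^-\xi_k^--\sum_kw_k^+\xi_k^--\sum_kw_k^-\xi_k^+,
\]
each time with $m\le\mu$ and $ED\le\|D\|_r\le\Delta$. The four means cancel because the left side has mean zero, and the triangle inequality finishes the proof. \stopproof

\subsection{Basic assumptions}

In \eqref{model}, the design points lie in a compact set $A\subset\mathbb R^d$, and $g:A\to\mathbb R$ is bounded. Its set of continuity points is $C(g)$. For each $n$, the errors $\varepsilon_{n1},\dots,\varepsilon_{nn}$ have mean zero and are pairwise NQD. This includes the setting of \cite{SCZ}, where the $n$-th row has the law of the first $n$ terms of one such sequence.

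\section{Main results}

Fix a nonempty compact set $F\subset C(g)$. Taking $F=\{x\}$ gives pointwise statements, and taking $F=A$ gives uniform ones. The conditions on the weights, with limits taken as $n\to\infty$, are the following.
\begin{description}
\item[$(B_1)$] $\sup_{x\in F}\big|\sum_k\omega_{nk}(x)-1\big|\to0$;
\item[$(B_2)$] $\sup_{x\in F}\sum_k|\omega_{nk}(x)|\le M$ for some constant $M$ and all $n$;
\item[$(B_3)$] $b_n:=\sup_{x\in F}\max_k|\omega_{nk}(x)|\to0$;
\item[$(B_4)$] $\sup_{x\in F}\sum_k|\omega_{nk}(x)|\,I(\|x_{nk}-x\|>a)\to0$ for every $a>0$.
\end{description}

\noindent
\textbf{Theorem 3.1.} \emph{Let $(B_1)$--$(B_4)$ hold, and suppose that either}
\begin{description}
\item[\rm(i)] \emph{$1<r\le2$ and $\sup_{n,k}E|\varepsilon_{nk}|^r<\infty$, or}
\item[\rm(ii)] \emph{$r=1$ and the errors are uniformly integrable, that is,
\[
\rho(c):=\sup_{n,k}E(|\varepsilon_{nk}|-c)^+\to0\quad\text{as }c\to\infty.
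\]}
\end{description}
\emph{Then, for every $0<p\le r$,
\begin{equation}\label{main}
\lim_{n\to\infty}\ \sup_{x\in F}E|g_n(x)-g(x)|^p=0.
\end{equation}
In particular, $g_n(x)\to g(x)$ in probability for each $x\in F$.}

\medskip\noindent
\textbf{Remark 3.1.} This contains all four theorems of \cite{SCZ}, where $p$-th powers are understood as powers of absolute values. Each of them assumes either $(B_3)$, or that $\sup_{x\in F}\sum_k|\omega_{nk}(x)|^s\to0$ for some $s>1$, which implies $(B_3)$.
\begin{itemize}
\item Theorem 3.1 of \cite{SCZ} is case (i) with $r=2$ and $F=\{x\}$.
\item Theorem $3.1'$ of \cite{SCZ} is case (i) with $r=p$ and $F=\{x\}$.
\item Theorem 3.2 of \cite{SCZ} is case (i) with $r=2$ and $F=A$.
\item Theorem 3.3 of \cite{SCZ} assumes $P(|\varepsilon_{nk}|\ge t)\le P(|X|\ge t)$ for all $t>0$, where $E|X|<\infty$. Integration over $t>c$ gives $\rho(c)\le E(|X|-c)^+\to0$. Thus case (ii) applies with $F=\{x\}$, and it improves convergence in probability to convergence in $L^1$.
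\end{itemize}

One misprint must be corrected in this comparison. The uniform condition $(B_2')$ of \cite{SCZ} is printed with $|\sum_k\omega_{nk}(x)|$, although its pointwise version has $\sum_k|\omega_{nk}(x)|$. We use the latter in both cases, since with the former the statement is false.

\medskip\noindent
\textbf{Example 3.1.} Take $A=[0,1]$, $g(x)=x$, $x_{nk}=k/n$ and zero errors. For $n\ge16$ let $q=\lfloor n^{3/4}\rfloor$, and choose $2q$ consecutive design points within $2q/n$ of $x$. Give the first $q$ of them weight $1/(2q)-n/q^2$, the last $q$ weight $1/(2q)+n/q^2$, and all other points weight zero. The weights sum to $1$, their squares sum to $1/(2q)+2n^2/q^3\to0$, and $(B_4)$ holds with $F=A$. But $g_n(x)$ is the average of the chosen points plus $1$, so $g_n(x)\to x+1$.

\medskip\noindent
\textbf{Remark 3.2.} Dependence enters the proof only through \eqref{parts}, so these two inequalities may replace the NQD assumption. When variances exist, one can take expectations directly in $T^2=U^2+D^2$ to get $E(T-m)^2\le ED^2$. This is the classical variance computation. It gives a better rate, and we claim no gain for that special case taken alone. The gain is that, after a square root, the same identity also settles the cases of infinite variance, which needed the longer arguments.

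\medskip
The kernel results of \cite{SCZ}, Corollaries 3.1 and 3.2 there, also follow. Their additional localization hypotheses $(A_4)$ and $(A_4)'$ are not needed.

\medskip\noindent
\textbf{Corollary 3.1.} \emph{Let $A=[0,1]$, let $g$ be continuous on $(0,1)$, and let $0=x_{n0}\le x_{n1}\le\dots\le x_{nn}=1$ have largest gap $\delta_n$. Let $K$ be bounded and integrable on $\mathbb R$, with $\int K=1$ and $|K(u)-K(v)|\le L|u-v|^\alpha$ for some $L,\alpha>0$. Suppose that $0<h_n\to0$ and $\delta_n^\alpha/h_n^{1+\alpha}\to0$, and set
\[
\omega_{nk}(x)=\frac{x_{nk}-x_{n,k-1}}{h_n}\,K\Big(\frac{x-x_{nk}}{h_n}\Big).
\]
If the errors satisfy {\rm(i)} or {\rm(ii)}, then \eqref{main} holds with $F=[\tau,1-\tau]$ for all $0<\tau<1/2$ and $0<p\le r$.}

\section{Proofs for main results}

\emph{Proof of Theorem 3.1.} By Jensen's and Markov's inequalities it suffices to treat $p=r$. For $x\in F$ write $w_k=\omega_{nk}(x)$. Then
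\[
\|g_n(x)-g(x)\|_r\le\Big\|\sum_kw_k\varepsilon_{nk}\Big\|_r+\Big|\sum_kw_kg(x_{nk})-g(x)\Big|.
\]
Apply Lemma 2.2 to the first term. In both cases $\mu\le M\sup_{n,k}E|\varepsilon_{nk}|<\infty$, so we need only show that $\Delta\to0$ uniformly on $F$.

In case (i), subadditivity of $u\mapsto u^{r/2}$ gives
\[
\Delta^r\le\sum_k|w_k|^rE|\varepsilon_{nk}|^r\le Mb_n^{r-1}\max_kE|\varepsilon_{nk}|^r\to0.
\]
In case (ii), use $|\varepsilon_{nk}|\le c+(|\varepsilon_{nk}|-c)^+$ for $c>0$. The triangle inequality in Euclidean space gives
\[
\Delta\le c\Big(\sum_kw_k^2\Big)^{1/2}+\sum_k|w_k|\,E(|\varepsilon_{nk}|-c)^+\le c\,(Mb_n)^{1/2}+M\rho(c).
\]
Let $n\to\infty$ and then $c\to\infty$.

For the second term, let $G=\sup_A|g|$ and fix $\eta>0$. Since $F$ is a compact set of continuity points, there is $a>0$ such that $|g(y)-g(x)|\le\eta$ whenever $x\in F$, $y\in A$ and $\|y-x\|\le a$. The second term is therefore at most
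\[
M\eta+2G\sum_k|w_k|\,I(\|x_{nk}-x\|>a)+G\Big|\sum_kw_k-1\Big|.
\]
By $(B_4)$ and $(B_1)$ this tends to $M\eta$ uniformly on $F$, and $\eta$ is arbitrary. \stopproof

\noindent\emph{Proof of Corollary 3.1.} We check the four conditions. As $(\delta_n/h_n)^\alpha\to0$, we have $b_n\le(\delta_n/h_n)\sup|K|\to0$, which is $(B_3)$. Put
\[
v_{nk}(x)=\frac1{h_n}\int_{x_{n,k-1}}^{x_{nk}}K\Big(\frac{x-u}{h_n}\Big)\,du,
\qquad R(t)=\int_{|u|\ge t}|K(u)|\,du.
\]
The Lipschitz condition gives $\sum_k|\omega_{nk}(x)-v_{nk}(x)|\le L\delta_n^\alpha/h_n^{1+\alpha}\to0$. It is thus enough to verify $(B_1)$, $(B_2)$ and $(B_4)$ for the $v_{nk}$. For $x\in[\tau,1-\tau]$, a change of variable yields
\[
\Big|\sum_kv_{nk}(x)-1\Big|\le R(\tau/h_n),\qquad\sum_k|v_{nk}(x)|\le R(0),
\]
and, once $\delta_n\le a/2$,
\[
\sum_k|v_{nk}(x)|\,I(|x_{nk}-x|>a)\le R\big(a/(2h_n)\big).
\]
Since $R(0)<\infty$ and $R(t)\to0$ as $t\to\infty$, Theorem 3.1 applies. \stopproof

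\end{document}
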